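# The Worst-Case Cost in Cross-Entropy of Context-Free Approximation and Fan-Out Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic linear context-free rewriting systems are often replaced by context-free grammars, or by systems of smaller fan-out, in order to speed up parsing. We determine the worst-case cost of this replacement. The cost is the best achievable ratio between the cross-entropy of the simpler grammar and the sentential entropy of the source, allowing an arbitrarily small additional loss per symbol. The rules of the simpler grammar may depend on the rules of the source, but not on their probabilities. Sources have finite expected derivation size, and both grammars may be ambiguous. For every bound $r\ge2$ on the rank of the source, reducing the fan-out from $k$ to $j\le k$ costs exactly $k-j+1$, whether the rank is kept or allowed to grow. Approximation by well-nested grammars of any fixed fan-out costs exactly $k$, the same as context-free approximation. We also bound the cost of passing to fan-out $j$ and a smaller rank $s\ge2$, and show that it is exactly $k$ when $r>402js$.

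**Index Terms**—Probabilistic context-free grammars, linear context-free rewriting systems, grammar approximation, cross-entropy, fan-out, well-nestedness.

## 1 Introduction

A linear context-free rewriting system (LCFRS) [2], [3] is a grammar whose constituents may consist of several separate pieces of a sentence. The largest number of pieces is its *fan-out*, and the largest number of nonterminals combined by a rule is its *rank*. Context-free grammars (CFGs) have fan-out one, and tree adjoining grammars correspond to the *well-nested* systems of fan-out two. Probabilistic LCFRSs are used to parse languages with discontinuous constituents [4]. The exponent of the standard parsing algorithms grows with fan-out and rank, so these grammars are commonly approximated by simpler ones [5], [6], [7].

Corazza and Satta [1] showed how to weight a given CFG so as to minimize its cross-entropy with an infinite tree distribution. Their intended application was the context-free approximation of more expressive models. This leaves open how good the approximation can be when we may also choose its rules, and how much is gained by a target that is somewhat more powerful than a CFG.

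In this paper, we answer these questions in the worst case over LCFRS sources with finite expected derivation size. We compare the cross-entropy on sentences with the entropy of the source. We allow an arbitrarily small extra loss per symbol, and we require the rules of the approximation to be independent of the source probabilities. For sources of fan-out at most $k$ and rank at most $r$, where $r\ge2$, the best ratio is as follows:

- For targets of fan-out $j\le k$ that may have rank $r$ or more, it is exactly $k-j+1$. In particular, it is $k$ for CFGs.
- For well-nested targets of any fixed fan-out, it is exactly $k$.
- For targets of any fixed fan-out $j$ and rank $s\ge2$, it is exactly $k$ as soon as $r>402js$.

One might expect $\lceil k/j\rceil$ in the first item, since $k$ pieces fit into that many groups of $j$. In fact each unit of fan-out lowers the ratio by only one. The other two items say that context-free approximation is minimax optimal. On the sources of fan-out $k$, neither tree adjoining grammars nor any class of bounded fan-out and rank has a better guarantee.

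The lower bounds come from sources over $\{0,1\}$ with about $1/m$ bits of entropy per symbol, where $m$ is the ratio in question. On these sources, a target grammar of fixed rank needs almost one bit per symbol, unless its size is exponential in the mean sentence length.

Earlier work on training from infinite distributions optimizes the weights of a given target [1], [8], [9]. The context-free skeleton obtained by separating the pieces of each constituent is known [5], [6], [7], and our upper bound extends that construction. We know of no earlier determination of the ratios above. For string languages, the fan-out hierarchy is established in [3], the rank hierarchy and the exchange of rank for fan-out are studied in [10], [11], and well-nested grammars are separated from general ones in [12]. These results, like the size bounds in [13], [14], concern exact generation. They do not imply a loss per symbol, as the example in Section 3 shows.

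Several of our tools have precedents. Matrix transpositions and expanding permutations are used in [15] and [16] to obtain hard synchronous rules. Our decomposition of derivations is a tree version of the argument behind Ziv's inequality [17]; see [18] for a related use in tree compression. The induction on three copies in Section 5.3 follows the classical lower bound for searching a tree [19].

Section 2 gives the definitions and states the results. Section 3 proves the upper bounds in terms of derivational entropy, and Section 4 extends them to sentential entropy. Section 5 constructs permutations that the target grammars cannot analyze. Section 6 relates such permutations to cross-entropy, and Section 7 derives the lower bounds. Section 8 discusses what remains open.

## 2 Preliminaries

An LCFRS, or simply a *grammar*, is a tuple $G=(N,\Sigma,R,S)$. Each nonterminal $A$ has a fan-out $f(A)\ge1$, with $f(S)=1$, and derives tuples of $f(A)$ strings, called components. A rule has the form

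$$A(\alpha_1,\ldots,\alpha_{f(A)})\to B_1(\mathbf x_1)\cdots B_\rho(\mathbf x_\rho).$$

Here $\mathbf x_i$ is a list of $f(B_i)$ variables, and all variables are distinct. The $\alpha_i$ are possibly empty strings of terminals and variables, which together use each variable once. The rank of the rule is $\rho\ge0$. Every nonterminal has a rule, and two distinct rules may have the same form. We write $|G|$ for the number of symbols needed to write $G$. No normal form is assumed.

A *derivation* is a finite tree of rules rooted at $S$. Each position of its sentence is *emitted* by the node whose rule supplies that terminal. The positions emitted in a subtree rooted at $A$ form at most $f(A)$ intervals. Two nodes are *comparable* if one lies in the subtree of the other.

Let $\mathcal G(k,r)$ be the class of grammars of fan-out at most $k$ and rank at most $r$, where $r=\infty$ means no bound. A grammar is *well-nested* if no derivation has positions $i_1<i_2<i_3<i_4$ with $i_1,i_3$ emitted in one subtree and $i_2,i_4$ in a disjoint subtree. The usual syntactic condition implies this property. Let $\mathcal W(j)$ be the class of well-nested grammars of fan-out at most $j$. It contains all CFGs.

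A *weighting* $p$ gives a probability distribution on the rules of each nonterminal. For a derivation $t$, $p(t)$ is the product of its rule probabilities, and $p(w)$ is the sum of $p(t)$ over the derivations of $w$. We always have $\sum_t p(t)\le1$, and $p$ is *consistent* if equality holds. A *source* is a consistent weighting with finite expected derivation size. We write $L(p)$ for its mean sentence length. With logarithms in base 2, we set

$$H(p\|q)=-\sum_w p(w)\log q(w),\qquad H(p)=H(p\|p),\qquad H_d(p)=-\sum_t p(t)\log p(t). \tag{1}$$

These are the cross-entropy, the sentential entropy, and the derivational entropy.

The derivations of an LCFRS are the parse trees of a CFG, so the following result of [1, Sections 3 and 5] applies. Let $P$ be a distribution on the derivations of a grammar, with finite expected size. Let $\hat q$ give each rule for $A$ its expected count divided by the expected count of $A$, with arbitrary values for nonterminals that never occur. Then $\hat q$ is consistent and, for every weighting $q$,

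$$H_d(\hat q)=-E_P\log\hat q(t)\le-E_P\log q(t). \tag{2}$$

We say that a class $\mathcal C$ *approximates $G$ within factor $c$* if, for every $\varepsilon>0$, there is a grammar $G'\in\mathcal C$ such that every source $p$ on $G$ admits a weighting $q$ of $G'$ with

$$H(p\|q)\le c\,H(p)+\varepsilon L(p). \tag{3}$$

The grammar $G'$ is chosen before $p$, since otherwise it could list the likely sentences one by one. The *cost* $\pi(\mathcal A,\mathcal C)$ is the infimum of the factors $c\ge1$ within which $\mathcal C$ approximates every grammar in $\mathcal A$.

We can now state our results. For $1\le j\le k$ and $2\le r\le s\le\infty$,

$$\pi\big(\mathcal G(k,r),\mathcal G(j,s)\big)=k-j+1. \tag{4}$$

For all $j,k\ge1$ and $2\le r\le\infty$,

$$\pi\big(\mathcal G(k,r),\mathcal W(j)\big)=k. \tag{5}$$

For all $j,k\ge1$ and $2\le s<r<\infty$, with $j'=\min\{k,\max\{1,\lfloor js/(2r)\rfloor\}\}$,

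$$k-\lfloor402js/r\rfloor\le\pi\big(\mathcal G(k,r),\mathcal G(j,s)\big)\le k-j'+1. \tag{6}$$

Both sides of (6) equal $k$ when $r>402js$.

## 3 Approximation Based on Splitting

Let $G\in\mathcal G(k,r)$ with $2\le r<\infty$, let $j\le k$, and put $m=k-j+1$. We construct a grammar $G'\in\mathcal G(j,r)$ and a map $t\mapsto t'$ between derivations that preserves sentences. We then show that every weighting $p$ of $G$, consistent or not, gives a weighting $q$ of $G'$ with

$$q(t')\ge p(t)^m. \tag{7}$$

The nonterminals of $G'$ are the symbols $A_I$, where $I$ is a nonempty set of at most $j$ components of $A$. Each rule for $A$ gives a rule for $A_I$ with the same probability, in which only the strings $\alpha_i$ with $i\in I$ are kept. For a child $B$ of the rule, let $J$ be the set of its components whose variables survive.

- If $J$ is empty, we delete the child.
- If $1\le|J|\le j$, we replace it with $B_J$.
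- If $|J|>j$, we *split* it into one child for the first $j$ elements of $J$ and one child of fan-out one for each other element.

The derivation $t'$ is obtained from $t$ by applying these rules from the root down. A node $v$ of $t$ gives rise to some number $h(v)$ of copies, whose index sets partition its components.

We claim that $h(v)\le m$. The root has one copy. If no copy of the parent of $v$ splits $v$, then each of them produces at most one copy of $v$, and the claim follows by induction. Otherwise some copy of $v$ has $j$ components, so $h(v)\le1+(k-j)$. The probability of the rule at $v$ occurs $h(v)$ times in $q(t')$, which proves (7).

Splitting may raise the rank, but each rule still has at most $r$ children of fan-out greater than one. A rule of rank above $r$ therefore has a child $B(x)$ of fan-out one. We remove this child as follows.

Suppose that $x$ shares its component with another variable. Then the component contains $xuy$ or $yux$, where $u$ is a terminal string and $y$ belongs to another child $C$. We replace $B$ and $C$ with a new nonterminal of fan-out $f(C)$, whose only rule is binary and builds this string in place of $y$.

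Suppose instead that $x$ is the only variable in its component. We move the other children and components to the only rule of a new nonterminal, leaving that component empty. A binary rule then combines this nonterminal with $B$.

Either step lowers the rank without affecting the bound on fan-out or the probabilities of derivations. We thus reach $G'\in\mathcal G(j,r)$, of size linear in $|G|$ for fixed $k$. When $j=1$, we can continue down to rank two.

Now let $p$ be a source, and apply (2) to the distribution of $t'$. A sentence is at least as probable as any one of its derivations, so the resulting consistent weighting satisfies

$$H(p\|\hat q)\le H_d(\hat q)\le m\,H_d(p). \tag{8}$$

If $G$ is unambiguous, then $H_d(p)=H(p)$, and (3) holds with $c=m$ and $\varepsilon=0$.

For (5), we use the construction with fan-out one. For (6), we use it with fan-out $j'$. If $j'=1$, the result can be made binary. If $j'>1$, we divide the children of each rule into at most $s$ groups of size at most $\lceil r/s\rceil\le2r/s$. Binary rules of probability one collect the components of each group into a tuple of length at most $2rj'/s\le j$. In both cases we obtain a grammar in $\mathcal G(j,s)$.

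As an example, take the distribution $p(a^ib^ic^id^i)=(1-\lambda)\lambda^{i-1}$, $i\ge1$, considered in [1]. It is generated by $S(xy)\to A(x,y)$, the rule $A(axb,cyd)\to A(x,y)$ with probability $\lambda$, and the terminal rule $A(ab,cd)$. Splitting with $j=1$ gives

$$S\to A_1A_2,\qquad A_1\to aA_1b\mid ab,\qquad A_2\to cA_2d\mid cd.$$

Here $q(w)=p(w)^2$ on the support of $p$, so the cross-entropy is $2H(p)$. This grows only logarithmically with $L(p)$. Although the language is not context-free, the loss per symbol vanishes as $\lambda\to1$.

## 4 Generalization to Sentential Entropy

For an ambiguous grammar, $H_d(p)$ can be much larger than $H(p)$. We close this gap by a decomposition of derivations that is also used for the lower bounds.

### 4.1 Sketches of Derivations

Let $G\in\mathcal G(k,r)$ with $2\le r<\infty$, and fix an integer $\ell\ge1$. Given a derivation of a sentence of length $n$, mark the positions $\ell,2\ell,\ldots$ of the sentence. A node is *special* if it emits a marked position or is the lowest common ancestor of two nodes that do. There are at most $2n/\ell$ special nodes, and they are closed under lowest common ancestors.

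Removing the special nodes leaves at most $1+2rn/\ell$ connected parts, called *regions*. At most one special node hangs directly below a region, since the lowest common ancestor of two such nodes would lie in the region. A region is thus a nonempty partial derivation with at most one hole. It computes a tuple of strings over the terminals and the variables of its hole.

Replace each terminal in this tuple with a blank. The result, together with the nonterminals at the top and at the hole, is the *type* of the region. The string of replaced terminals is its *filling*. A type has at most $2k$ maximal runs of blanks. In a region, each run occupies an interval without marked positions, so its length is less than $\ell$.

The *sketch* of the derivation is the tree obtained by contracting each region to a node labeled by its type. Special nodes keep their rules. The sketch determines $n$ and the sentence position of every blank and of every terminal of a special node. Replacing a region with another partial derivation of the same type therefore leaves the sketch unchanged. It follows that the derivations with a given sketch form a Cartesian product over its regions.

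Let $p$ be any weighting, and condition on a sketch $\sigma$ with $p(\sigma)>0$. The fillings are then independent. The filling of a region of type $\tau$ has a distribution $\mu_\tau$ that depends only on $\tau$ and $p$. It is obtained by normalizing the weights of all partial derivations of that type, whose sum is finite because $0<p(\sigma)\le1$.

We have $p(w)=\sum_\sigma p(\sigma)p(w\mid\sigma)$, where $\sigma$ ranges over the sketches of length $n=|w|$. Hence, if $p(w)>0$, some derivation of $w$ has a sketch of positive probability with

$$p(w)\le p(\Sigma^n)\prod_{\text{regions }v}\mu_{\tau(v)}(w|_{P(v)}). \tag{9}$$

Here $P(v)$ lists the positions of the blanks of $v$, and $w|_P$ is the string found at the positions in $P$.

We also need to count types. Write a tuple with an end marker after each component. A tuple of blanks and variables is determined by the positions of its at most $2k$ variables and end markers. The number of types with at most $b$ blanks is therefore at most

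$$|N|\,(|N|+1)\,(b+2k)^{2k}. \tag{10}$$

### 4.2 The Upper Bounds

For every $\varepsilon>0$, we construct a grammar $G_\ell\in\mathcal G(k,r)$ with the following property. Every source $p$ on $G$ gives a weighting $p'$ of $G_\ell$ under which each $w$ with $p(w)>0$ has a single derivation $t_w$, of size $O(|w|+1)$, such that

$$p'(t_w)\ge2^{-\varepsilon|w|}\,p(w). \tag{11}$$

The grammar $G_\ell$ contains the rules of $G$. For every type with at most $2k\ell$ blanks and every filling, it has a rule of rank at most one that computes the corresponding tuple. It also has a new start symbol, which rewrites to $S$ or directly to any sentence shorter than $\ell$.

The new start symbol chooses each short sentence $w$ with probability $p(w)$. It chooses $S$ with the remaining probability, which is at least $p(\Sigma^n)$ for every $n\ge\ell$. Any other nonterminal $A$ chooses uniformly among its old rules and the listed types with top $A$. After choosing a type $\tau$, it draws the filling from $\mu_\tau$, or arbitrarily if $\mu_\tau$ is undefined. Each uniform choice has at most $T$ alternatives, where $T$ is $|R|$ plus the value of (10) at $b=2k\ell$.

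Short sentences clearly satisfy (11). For $n=|w|\ge\ell$, the sketch in (9) has at most $(2r+3)n/\ell$ nodes. Together with its fillings it gives a derivation $t_w$ with

$$p'(t_w)\ge T^{-(2r+3)n/\ell}\,p(w).$$

Since $(\log T)/\ell\to0$, relation (11) holds for some $\ell$ that depends only on $G$ and $\varepsilon$.

We now split $G_\ell$ as in Section 3, and apply (2) to the distribution of $t'_w$ with $w$ drawn from $p$. By (7) and (11),

$$H(p\|\hat q)\le H_d(\hat q)\le m\,H(p)+m\varepsilon L(p). \tag{12}$$

With the choices of fan-out made in Section 3, this proves the upper bounds in (4), (5), and (6). The case $r=\infty$ is included, since each grammar has finite rank. For fixed $\Sigma$, $k$, $r$, and $\varepsilon$, we can take $\ell=O(\log|G|)$, so the approximating grammar has polynomial size.

## 5 Patterns That Cannot Be Analyzed

A *pattern* is a finite set with two linear orders. Its *line* lists the elements in the first order and then again in the second, so that each element has two points. Given a subset $U$, a *change* is a pair of adjacent points of which exactly one belongs to $U$. Two elements *cross* if the two orders agree on them, that is, if their points interleave.

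A *$j$-analysis* of a pattern is a finite rooted tree, with each element assigned to a node, such that

1. each node receives at most $2j$ elements, and
2. for each node $v$, the points of the set $U_v$ of elements assigned in the subtree of $v$ form at most $j$ intervals of the line.

Each $U_v$ thus has at most $2j$ changes.

For finite $s\ge2$, a pattern is *$\mathcal G(j,s)$-analyzable* if it has a $j$-analysis in which every node has at most $s$ children. It is *$\mathcal W(j)$-analyzable* if it has a $j$-analysis that assigns crossing elements to comparable nodes. Both properties pass to subsets with the induced orders.

### 5.1 Bounded Fan-Out

Let $\Gamma(M,z)$ consist of the cells of a matrix with $M$ rows and $z$ columns. The first order reads it column by column, and the second reads it row by row. We show that

$$\Gamma(M,j)\text{ is }\mathcal G(j,s)\text{-analyzable}\ \Longrightarrow\ M\le2j(s+1). \tag{13}$$

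Call a row *full*, *empty*, or *mixed* according to whether $U_v$ contains all, none, or only some of its cells. Each mixed row contains a change in the second half of the line, so at most $2j$ rows are mixed.

There cannot be both a full row and an empty row. Two such rows would alternate along the line, once in each of the $j$ columns and once in the second half, and $U_v$ would have at least $j+1$ intervals. So a set $U_v$ that has an empty row meets at most $2j$ rows.

Take a lowest node whose set meets every row. Each of its children accounts for at most $2j$ rows, and so do its own elements. This gives (13).

### 5.2 Bounded Rank

We first show that, for every $r\ge2$, there are two orders $\prec_0,\prec_1$ on $\{1,\ldots,r\}$ such that every subset of size $a\le r/2$ has at least $a/50$ changes in one of them. This is automatic for $a\le50$.

Let $a>50$ and $\gamma=1/50$. In a fixed order, at most $B=2(er/(\gamma a))^{\gamma a}$ subsets have fewer than $\gamma a$ changes. Choose the other order at random. Since $r/a\ge2$, the expected number of subsets of size $a$ that fail in both orders is at most

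$$B^2\Big/\binom ra\le4\left[\Big(\frac{er}{\gamma a}\Big)^{2\gamma}\frac ar\right]^a\le4\left[\frac{(100e)^{1/25}}2\right]^a<4\Big(\frac23\Big)^a.$$

The sum over $a>50$ is less than one, so suitable orders exist.

Let $\Delta(M,z,r)$ consist of $r$ matrices, each with $M$ rows and $z$ columns. Its first order lists column 1 of all the matrices, then column 2, and so on, taking the matrices in the order $\prec_{c\bmod2}$ for column $c$. Its second order takes the matrices in the order $\prec_0$ and reads each of them row by row. The line thus has $z+1$ stretches, each with one part per matrix. Each of $\prec_0,\prec_1$ is used in at least $z/2$ stretches. We show that, for $M>2j(s+1)$,

$$\Delta(M,z,r)\text{ is }\mathcal G(j,s)\text{-analyzable}\ \Longrightarrow\ zr<402js. \tag{14}$$

Let $I_v$ be the set of matrices that have a full row for $U_v$. At most $2j$ rows are mixed, so every other matrix has an empty row. In each stretch, $U_v$ therefore has at least as many changes as $I_v$ has in the corresponding order. With $a=\min\{|I_v|,r-|I_v|\}$, we get $(z/2)(a/50)\le2j$, that is, $a\le200j/z$.

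Take a lowest node $v$ with $|I_v|>r/2$. Each child $u$ has $|I_u|\le200j/z$. Consider a matrix in $I_v$ that belongs to no such $I_u$. The set $U_v$ meets at most $2j(s+1)$ of its rows, so it has an empty row as well as a full one. It then contains a change in each of its $z+1$ parts, and there are at most $2j/z$ such matrices. Hence

$$r/2<200js/z+2j/z\le201js/z,$$

which proves (14).

### 5.3 Well-Nestedness

Let $\Pi_0$ have one element. Let $\Pi_{h+1}$ consist of three copies of $\Pi_h$, arranged as $1,3,2$ in the first order and as $1,2,3$ in the second. We show that

$$\Pi_{h+1}\text{ is }\mathcal W(j)\text{-analyzable}\ \Longrightarrow\ h\le10j. \tag{15}$$

We claim that every enumeration of the elements of $\Pi_h$ has an initial segment with at least $h$ changes, not counting the pair at the middle of the line. This is clear for $h=1$.

Consider an enumeration of $\Pi_{h+1}$, with $h\ge1$. For each copy, choose a step that adds one of its elements and after which it has at least $h$ internal changes. The copy is then only partly enumerated. Let $c$ be the copy whose step is the middle one of the three. At that step, one of the other copies has an enumerated element, and the remaining copy has an element not yet enumerated. In at least one of the two orders, these two copies lie on the same side of $c$. This gives a further change and proves the claim.

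Now take an analysis of $\Pi_{h+1}$ as in (15). Every element of copy 1 crosses every element of copy 2. If two elements of copy 1 are assigned to incomparable nodes, all elements of copy 2 are assigned to common ancestors of these nodes. So one of the two copies is assigned along a single path from the root.

Restrict the analysis to that copy, and enumerate its elements from the bottom of the path up. Every initial segment is obtained from some $U_v$, or from the empty set, by adding at most $2j$ elements. It has at most $5j$ intervals and hence at most $10j$ changes. The claim now gives (15).

## 6 Cross-Entropy of Copy Sources

A *layout* $\Theta$ is a finite nonempty set of *blocks*, each with a positive length, together with $m$ linear orders on the blocks. We fill the blocks with independent fair bits. The sentence $w$ is the concatenation of $m$ *tracks*, where track $a$ writes all the blocks in the $a$th order. If $W$ is the total length of the blocks, then $n=|w|=mW$, and each bit has one copy in each track.

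Let $\mathcal C$ be $\mathcal G(j,s)$ or $\mathcal W(j)$, with $2\le s<\infty$. Fix $\Theta$ and an integer $\ell\ge1$, and call a block *short* if its length is less than $\ell$. For $a<b$, the blocks with the orders $a$ and $b$ form a pattern. Let $K_{ab}$ be the largest total length of a $\mathcal C$-analyzable subset of this pattern, plus the total length of the short blocks.

We prove that, for every $G'\in\mathcal C$ of rank at most $s$ and every weighting $q$ of $G'$,

$$E[-\log q(w)\mid\Theta]\ \ge\ n-\sum_{a<b}K_{ab}-C_0\Big(1+\frac n\ell\Big)\log(2n|G'|), \tag{16}$$

where $C_0$ depends only on $j$, $s$, and $m$.

The sketch in (9) may depend on the bits of $w$, so we must control all possible regions at once. A *probe* is a list $P$ of distinct positions with a distribution $\mu$ on strings of length $|P|$. We use two kinds:

- a distribution $\mu_\tau$ of $(G',q)$, with the runs of blanks of $\tau$ placed on disjoint intervals;
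- the point mass on a maximal terminal string of a rule of $G'$, placed on an interval.

A type has at most $n^{2j}$ placements. By (10), the number $J$ of probes satisfies $\log(1+J)=O(\log(2n|G'|))$, with a constant that depends only on $j$.

Let $\kappa(P)$ be the number of distinct bits that have a copy in $P$. The string $w|_P$ is uniform on a set of size $2^{\kappa(P)}$, so $E[2^{\kappa(P)}\mu(w|_P)]\le1$. Put

$$Y=1+\sum_{(P,\mu)}2^{\kappa(P)}\mu(w|_P).$$

Jensen's inequality gives $E\log Y\le\log(1+J)$. Moreover, every probe satisfies

$$-\log\mu(w|_P)\ge\kappa(P)-\log Y. \tag{17}$$

We may assume $q(w)>0$ for every possible $w$, since otherwise (16) is trivial. Take the sketch given by (9) for $G'$ and $q$. By (17), a maximal terminal string of a special node has $\kappa(P)\le\log Y$, so its length is at most $m\log Y$. A rule has at most $(s+1)j$ such strings. The special nodes thus emit at most $2(n/\ell)(s+1)jm\log Y$ positions.

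For a region, $|P|-\kappa(P)$ is at most the number of pairs of positions in $P$ that are copies of the same bit. Let $X_{ab}$ count the bits whose copies in tracks $a$ and $b$ are emitted by the same region. Summing (17) over the regions gives

$$-\log q(w)\ge n-\sum_{a<b}X_{ab}-\Big(1+\frac{2sn}\ell+\frac{2(s+1)jmn}\ell\Big)\log Y. \tag{18}$$

It remains to show that $X_{ab}\le K_{ab}$. Let $F$ be the set of blocks that are not short and contain a bit counted by $X_{ab}$. Choose one such bit in each block of $F$, and assign the block to the region that emits its copies in tracks $a$ and $b$. We check that this makes the sketch an analysis of $F$.

A run of blanks is shorter than $\ell$, so it meets at most two occurrences of blocks that are not short. A region therefore meets at most $4j$ such occurrences, and receives at most $2j$ blocks.

The chosen positions occur in $w$ in the order of the line of $F$. Those that belong to $U_v$ are exactly the chosen positions emitted in the subtree of $v$, and that subtree emits at most $j$ intervals of $w$. The sketch is thus a $j$-analysis, with at most $s$ children per node.

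Finally, crossing blocks at incomparable nodes would make two disjoint subtrees of the derivation interleave. This cannot happen if $G'$ is well-nested. So $F$ is $\mathcal C$-analyzable in both cases, and $X_{ab}\le K_{ab}$. Taking expectations in (18) proves (16).

As an example, let the sentence be $x^k$, where $x$ is a uniform nonempty bit string of geometric length. This source has a well-nested grammar of fan-out $k$ and rank one, and its entropy is $L/k+O(\log L)$, where $L=L(p)$. Cut $x$ into blocks of length $\ell$, the last one possibly shorter. Every pair of tracks gives a pattern $\Gamma(M,1)$, so (13) yields $K_{ab}\le7\ell$ for binary CFGs. Every CFG can be binarized with a linear increase in size. Taking $\ell=\lceil\sqrt{n\log(2n|G'|)}\,\rceil$ and averaging over $n$, we find that, for fixed $k$, every probabilistic CFG has

$$H(p\|q)\ge L-O\big(\sqrt{L\log(L|G'|)}\big).$$

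The cost of approximating $\mathcal W(k)$ by CFGs is therefore also $k$.

## 7 Application to the Grammar Hierarchies

Plain copies cannot give (4), because a grammar of fan-out $j$ generates $j$ of them together. We instead permute the tracks repeatedly, until the target can link almost no bits between any two of them. There are three settings:

| Setting | Relation | Target class $\mathcal C$ | Tracks $m$ | Source class |
|---|---|---|---|---|
| 1 | (4) | $\mathcal G(j,s)$ | $k-j+1$ | $\mathcal G(k,2)$ |
| 2 | (5) | $\mathcal W(j)$ | $k$ | $\mathcal G(k,2)$ |
| 3 | (6) | $\mathcal G(j,s)$ | $k-\lfloor402js/r\rfloor$ | $\mathcal G(k,r)$ |

We assume $m\ge2$, since otherwise there is nothing to prove. Let $2\le s<\infty$ and $\delta>0$. We construct a grammar $G$ in the source class, and sources $p$ on $G$ with arbitrarily large $L=L(p)$, such that

$$H(p)\le\frac Lm+C\log L,\qquad H(p\|q)\ge(1-\delta)L-C\log(L|G'|) \tag{19}$$

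for every $G'\in\mathcal C$ of rank at most $s$ and every weighting $q$ of $G'$. The constant $C$ depends only on $k,j,r,s,\delta$. In settings 1 and 2, the grammar $G$ does not depend on $s$.

### 7.1 Construction of the Sources

We use two integers $d\ge1$ and $\nu\ge4$, to be chosen later, and put $\eta=\nu^{-1/2}$. For an integer $x\ge\nu$, let $Z_x$ be a sum of $\nu$ independent geometric variables on $\{1,2,\ldots\}$, each of mean $x/\nu$. It has mean $x$ and variance at most $\eta^2x^2$, so

$$E\min\{Z_x,x\}\ge(1-\eta)x,\qquad\Pr(Z_x<x/2)\le4\eta^2. \tag{20}$$

A grammar can repeat an action $Z_x$ times by means of $\nu$ consecutive loops. Only the probabilities of these loops depend on $x$.

Each setting uses a possibly random pattern, called the *gadget*, with a distinguished subset, called its *core*. Let $g$ be the mean size of the gadget. The core will have at most $g$ elements and mean size at least $(1-\eta)g$. Each $\mathcal C$-analyzable subset of the core will have at most $\theta g$ elements, for some $\theta<1$.

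In setting 1, let $M=\max\{\nu,4j(s+1)\}$. The gadget is $\Gamma(Z_M,j)$, so $g=jM$, and its core consists of the first $\min\{Z_M,M\}$ rows. The complete rows of an analyzable subset form an analyzable matrix, so by (13) there are at most $M/2$ of them. The subset then has at most $(j-1)M+M/2$ elements. We can take $\theta=1-1/(2j)$, which does not depend on $s$.

In setting 2, the gadget is $\Pi_{10j+2}$. In setting 3, it is $\Delta(2j(s+1)+1,z,r)$ with $z=\lfloor402js/r\rfloor+1$. In both settings the core is the whole gadget. By (15) and (14) it is not analyzable, and we take $\theta=1-1/g$.

The layout is given by a random tree with $D=(m-1)d$ levels of internal nodes. Each internal node independently draws a gadget, whose elements are its children. We allot $d$ levels to each of the tracks $1,\ldots,m-1$. At a level of track $a$, that track arranges the children in the first order of the gadget, and all other tracks use the second order. The leaves are the blocks. Their lengths are independent copies of $Z_\beta$, where $\beta\ge\nu$ is even. Thus $EW=g^D\beta$ and $L=mg^D\beta$.

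The grammar $G$ has a nonterminal of fan-out $m$ for each level, which generates the contribution of a node to the $m$ tracks. The start rule concatenates the tracks. A block is generated by unary rules that add the same fair bit to all $m$ components. At a level of track $a$, the gadgets are generated as follows.

A matrix with $z$ columns is generated cell by cell, in row order, by a chain of binary rules. The nonterminals of the chain record the current column and the state of the row counter. They hold one component for each column and one for each track other than $a$. Each rule adds component $a$ of a child to the current column, and its other components to their tracks. This takes fan-out $m-1+z$.

In setting 1, we have $z=j$, and a unary rule concatenates the columns. In setting 3, one rule of rank $r$ arranges the components of the $r$ matrices. In both settings $m-1+z=k$.

In setting 2, we obtain $\Pi_{h+1}$ from $\Pi_h$ by two binary rules of fan-out $m=k$. The first concatenates copies 2 and 3, swapping them in track $a$ only. The second puts copy 1 in front.

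So $G$ lies in the stated class, and its expected derivation size is finite. The parameter $\beta$ affects only its probabilities, as does $M$ in setting 1.

### 7.2 The Lower Bounds

We apply (16) with $\ell=\beta/2$. Call a bit *regular* if it is among the first $\beta$ bits of its block, and the path to that block uses only core elements. By independence, the expected number of regular bits is at least $(1-\eta)^{D+1}EW$. The expected number of other bits is therefore at most $(D+1)\eta\,EW$. By (20), the expected total length of the short blocks is at most $2\eta^2EW\le\eta\,EW$.

Fix $a<b$ and an analyzable set of blocks for these two tracks. Let $F$ consist of its blocks that contain regular bits. Consider a node at a level of track $a$, and select one block of $F$ below each child that has one. The selected blocks are ordered by tracks $a$ and $b$ exactly as these children are ordered in the gadget. These children thus form an analyzable subset of the core, and there are at most $\theta g$ of them.

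At any other level, at most $g$ children of a node lead to blocks of $F$. Hence $F$ contains at most $\theta^dg^D\beta$ regular bits, and

$$EK_{ab}\le\big(\theta^d+(D+2)\eta\big)\,EW. \tag{21}$$

We choose first $d$ and then $\nu$ so large that $m(\theta^d+(D+2)\eta)\le\delta$. Then $\sum_{a<b}EK_{ab}\le\delta L$. In settings 1 and 2, these choices are independent of $s$, and so is $G$.

Now let $\beta$ grow, with everything else fixed. The tree of the layout has a fixed distribution of finite entropy, and its number of leaves has finite second moment. Thus $En^2=O(\beta^2)$. Since $\log(2n|G'|)\le\log(2\beta|G'|)+n/\beta$, the last term of (16) has expectation $O(\log(L|G'|))$. This proves the second inequality in (19).

A positive integer variable of mean $\beta$ has entropy at most $\log(e\beta)$, so the layout has entropy $O(\log\beta)$. The sentence is determined by the layout and the $W$ bits. Hence $H(p)\le EW+O(\log\beta)$, which is the first inequality in (19).

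Finally, let $c<m$, and choose $\delta$ with $2\delta<1-c/m$. Suppose that some grammar $G'$ in the target class satisfies (3) for all sources on $G$, with $\varepsilon=\delta$. In settings 1 and 2, we may now take $s\ge2$ to be any finite bound on the rank of $G'$, because $G$ does not depend on $s$. Relations (3) and (19) give

$$\Big(1-\frac cm-2\delta\Big)L\le cC\log L+C\log(L|G'|). \tag{22}$$

This fails for large $L$. The cost is therefore at least $m$, and the proofs of (4), (5), and (6) are complete.

Relation (22) also applies when $G'$ is chosen with knowledge of the source probabilities. On these sources, a grammar in $\mathcal C$ of rank at most $s$ that satisfies (3) with these values of $c$ and $\varepsilon$ must have size $2^{\Omega(L)}$.

## 8 Concluding Remarks

Under the criterion (3), we have determined the worst-case cost of fan-out reduction when the rank need not decrease, and of approximation by well-nested grammars. The estimator of [1], applied to a split skeleton, attains both values. Among classes of bounded fan-out, an improvement on the context-free guarantee for all sources of fan-out $k$ requires both unbounded rank and grammars that are not well-nested.

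Two cases remain unsettled. When $s<r\le402js$, relation (6) leaves a gap, and we have not tried to optimize its constant. For well-nested sources, we have found the cost of context-free approximation, but not that of reduction to an intermediate fan-out. Our hard sources are also artificial, and grammars extracted from treebanks may lose much less.

## References

[1] A. Corazza and G. Satta, "Probabilistic Context-Free Grammars Estimated from Infinite Distributions," *IEEE Trans. Pattern Analysis and Machine Intelligence,* vol. 29, no. 8, 2007.

[2] K. Vijay-Shanker, D.J. Weir, and A.K. Joshi, "Characterizing Structural Descriptions Produced by Various Grammatical Formalisms," *Proc. 25th Ann. Meeting Assoc. Computational Linguistics,* 1987.

[3] H. Seki, T. Matsumura, M. Fujii, and T. Kasami, "On Multiple Context-Free Grammars," *Theoretical Computer Science,* vol. 88, pp. 191-229, 1991.

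[4] L. Kallmeyer and W. Maier, "Data-Driven Parsing Using Probabilistic Linear Context-Free Rewriting Systems," *Computational Linguistics,* vol. 39, no. 1, 2013.

[5] F. Barthélemy, P. Boullier, P. Deschamp, and É. de la Clergerie, "Guided Parsing of Range Concatenation Languages," *Proc. 39th Ann. Meeting Assoc. Computational Linguistics,* 2001.

[6] A. Boyd, "Discontinuity Revisited: An Improved Conversion to Context-Free Representations," *Proc. Linguistic Annotation Workshop,* 2007.

[7] A. van Cranenburgh, "Efficient Parsing with Linear Context-Free Rewriting Systems," *Proc. 13th Conf. European Chapter Assoc. Computational Linguistics,* pp. 460-470, 2012.

[8] M.-J. Nederhof, "A General Technique to Train Language Models on Language Models," *Computational Linguistics,* vol. 31, no. 2, pp. 173-185, 2005.

[9] A.T. Suresh, B. Roark, M. Riley, and V. Schogol, "Approximating Probabilistic Models as Weighted Finite Automata," *Computational Linguistics,* vol. 47, no. 2, 2021.

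[10] O. Rambow and G. Satta, "Independent Parallelism in Finite Copying Parallel Rewriting Systems," *Theoretical Computer Science,* vol. 223, pp. 87-120, 1999.

[11] C. Gómez-Rodríguez, M. Kuhlmann, G. Satta, and D. Weir, "Optimal Reduction of Rule Length in Linear Context-Free Rewriting Systems," *Proc. NAACL-HLT,* pp. 539-547, 2009.

[12] M. Kanazawa and S. Salvati, "The Copying Power of Well-Nested Multiple Context-Free Grammars," *Proc. Int'l Conf. Language and Automata Theory and Applications,* 2010.

[13] Y. Filmus, "Lower Bounds for Context-Free Grammars," *Information Processing Letters,* vol. 111, no. 18, 2011.

[14] S. Mengel and H. Vinall-Smeeth, "A Lower Bound on Unambiguous Context Free Grammars via Communication Complexity," arXiv:2412.03199, 2024.

[15] G. Satta and E. Peserico, "Some Computational Complexity Results for Synchronous Context-Free Grammars," *Proc. HLT/EMNLP,* 2005.

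[16] D. Gildea and D. Štefankovič, "Worst-Case Synchronous Grammar Rules," *Proc. NAACL-HLT,* 2007.

[17] T.M. Cover and J.A. Thomas, *Elements of Information Theory.* John Wiley & Sons, 1991.

[18] D. Hucke, M. Lohrey, and L. Seelbach Benkner, "Entropy Bounds for Grammar-Based Tree Compressors," arXiv:1901.03155, 2019.

[19] T.D. Parsons, "Pursuit-Evasion in a Graph," *Theory and Applications of Graphs,* pp. 426-441, Springer, 1978.
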